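\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\w}{\bm w}
\newcommand{\z}{\bm z}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Regret Bound for\\ Online Learning of Power Spectrum Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the regret bound of Romero,
Kim, Giannakis, and L\'opez-Valcarce on online kernel-based estimation
of power spectrum maps. After rescaling, the iterates become running
averages of points in the unit ball, and the regret is dominated by that
of predicting these points in squared distance. The best fixed predictor
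is their centroid, so the batch estimator need not be analyzed. The bound
follows by summing one identity of Euclidean geometry. The proof covers
the entire stated range of learning rates, half of which the earlier
argument does not reach, and it shows that the lower-order term of the
bound can be dropped.
\end{abstract}

\section{Introduction}

Power spectral density (PSD) maps describe how radio power varies with
location and frequency. Romero, Kim, Giannakis, and
L\'opez-Valcarce~\cite{romero} estimate such maps from quantized power
measurements by regularized regression in a reproducing kernel Hilbert
space (RKHS). For streaming data they use stochastic subgradient descent
with learning rate $\mu t^{-1/2}$ and regularization weight $\lambda$.
Their theorem~\cite[Thm.~1]{romero} states that, if $\mu\lambda<1$, the
average cost of the first $T$ iterates exceeds the batch optimum by at
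most $a_1/\sqrt T+a_2/T$, with explicit $a_1$ and $a_2$.

Guarantees of this form were obtained for scalar kernels
in~\cite{kivinen} and for operator-valued kernels in~\cite{audiffren},
whose proof is adapted in~\cite[App.~C]{romero}. These proofs use the
telescoping argument of online gradient descent~\cite{zinkevich}. Since
the domain is unbounded and the regularized cost is not Lipschitz, they
need three auxiliary estimates. The iterates are bounded by induction,
and the subgradients of the regularized cost are bounded in turn; see
also~\cite[App.~A]{lacoste}. The batch minimizer is bounded through a
separate perturbation argument~\cite[Prop.~3.1(iii)]{audiffren}.
Moreover, the induction requires a nonnegative shrinkage factor, which in
the normalization of~\cite{romero} means $\mu\lambda\le1/2$. Above this
value, the asserted bound on the iterates is false.

The present paper completes a square before estimating anything. The
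update then becomes a running average of points in the unit ball, and the
batch minimizer is replaced by the centroid of those points. For
$\mu\lambda\le1/2$, the three auxiliary estimates give way to a single
observation: \emph{averages of points in a ball lie in that ball}. For
$1/2<\mu\lambda\le1$, at most three updates fail to be averages, and the
same identity proves the theorem once these are accounted for.

The tools employed are classical. Replacing a strongly convex cost with a
quadratic minorant is standard~\cite[Sec.~3.7]{mcmahan}, and averages of
such minorants underlie~\cite{drusvyatskiy,grimmer}. The latter work also
separates out the early iterations whose steps are too long. Gradient
steps are read as convex combinations in~\cite{yuan} for squared
distances and in~\cite{hazanbook} for support vector machines. Retaining
the curvature term in the telescoping sum goes back to~\cite{hazan}. What
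is contributed here is the use of these tools to remove the auxiliary
estimates, together with the treatment of $\mu\lambda>1/2$.

Sec.~\ref{sec:model} recalls the algorithm and the bound to be proved.
Sec.~\ref{sec:analysis} carries out the reduction and states the theorem,
whose proof is completed in the Appendix. Sec.~\ref{sec:example} examines
large learning rates on an example, and Sec.~\ref{sec:conclusions} closes
the paper.

\noindent{\bf Notation.} Vectors and vector-valued functions are set in
boldface, $^\top$ denotes transposition, and $\lambda_{\max}(\cdot)$ is
the largest eigenvalue. The Euclidean norm is $\|\cdot\|_2$. The inner
product, norm, and closed unit ball of the RKHS are
$\langle\cdot,\cdot\rangle$, $\|\cdot\|$, and $\Ball$.

\section{System Model and Problem Statement}
\label{sec:model}

A PSD map is specified by a function $\bm l:\mathbb R^d\to\mathbb R^M$
listing the powers of $M$ spectral components at each location. It is
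sought in an RKHS $\Hs$ with $M\times M$ kernel $\bm K$. Only the
defining property of the kernel~\cite{micchelli} will be used: for all
$\bm x\in\mathbb R^d$ and $\bm c\in\mathbb R^M$, the function
$\bm K(\cdot,\bm x)\bm c$ belongs to $\Hs$ and
\begin{equation}
\label{eq:reproducing}
\langle\bm K(\cdot,\bm x)\bm c,\bm l\rangle=\bm c^\top\bm l(\bm x),
\qquad\bm l\in\Hs.
\end{equation}

At time $t$, the sensor at $\bm x_{n_t}$ reports a measurement $y_t$ of
$\bm\phi_t^\top\bm l(\bm x_{n_t})$, where $\bm\phi_t\in\mathbb R^M$ is
known. No statistical assumption is placed on these data. With
$\bm k_t:=\bm K(\cdot,\bm x_{n_t})\bm\phi_t$ and $\lambda>0$, the
instantaneous cost is
\begin{equation}
\Cost_t(\bm l):=\Loss\big(y_t-\langle\bm k_t,\bm l\rangle\big)
+\lambda\|\bm l\|^2.
\end{equation}
The loss in~\cite[Thm.~1]{romero} is
$\Loss_{1\epsilon}(e):=\max(0,|e|-\epsilon)$. Here, $\Loss$ may be any
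convex $1$-Lipschitz function. The online algorithm starts from
$\bm l^{(1)}=\bm0$ and iterates
\begin{equation}
\label{eq:update}
\bm l^{(t+1)}=(1-2\mu_t\lambda)\bm l^{(t)}+\mu_ts_t\bm k_t,
\qquad\mu_t:=\mu t^{-1/2}
\end{equation}
where $\mu>0$ and $s_t\in[-1,1]$ is a subgradient of $\Loss$ at
$y_t-\langle\bm k_t,\bm l^{(t)}\rangle$. It is assumed throughout that
\begin{equation}
\label{eq:assumptions}
\lambda_{\max}(\bm K(\bm x,\bm x))\le\bar\lambda^2\ \ \forall\bm x,
\qquad\|\bm\phi_t\|_2\le\bar\varphi\ \ \forall t
\end{equation}
for positive\footnote{If $\bar\varphi=0$, every iterate is $\bm0$ and
minimizes every $\Cost_t$, so there is nothing to prove.} constants
$\bar\lambda$ and $\bar\varphi$. Define the regret
\begin{equation}
R_T:=\sum_{t=1}^T\Cost_t(\bm l^{(t)})
-\inf_{\bm l\in\Hs}\sum_{t=1}^T\Cost_t(\bm l).
\end{equation}
The \emph{problem} is to prove that, whenever $\mu\lambda<1$,
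\begin{equation}
\label{eq:target}
\frac{R_T}{T}\le\frac{a_1}{\sqrt T}+\frac{a_2}{T},\qquad T=1,2,\ldots
\end{equation}
where $a_2:=\bar\lambda^2\bar\varphi^2/(8\lambda^2\mu)$ and
$a_1:=4(\bar\lambda^2\bar\varphi^2\mu+a_2)$.

\section{Analysis of the Online Algorithm}
\label{sec:analysis}

This section first removes the kernel, the loss, and the infimum from the
problem, and then states the resulting bound.

\subsection{Reduction to running averages}
\label{sec:reduction}

Let $U:=\bar\lambda\bar\varphi/(2\lambda)$, $\eta:=2\mu\lambda$,
$\eta_t:=\eta/\sqrt t$, and
\[
\w_t:=\bm l^{(t)}/U,\qquad\z_t:=s_t\bm k_t/(\bar\lambda\bar\varphi).
\]
By \eqref{eq:reproducing} and \eqref{eq:assumptions},
$\|\bm k_t\|^2=\bm\phi_t^\top\bm K(\bm x_{n_t},\bm x_{n_t})\bm\phi_t
\le\bar\lambda^2\bar\varphi^2$, so $\z_t\in\Ball$. Dividing
\eqref{eq:update} by $U$ gives
\begin{equation}
\label{eq:average}
\w_1=\bm0,\qquad\w_{t+1}=(1-\eta_t)\w_t+\eta_t\z_t.
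\end{equation}
For any $\bm v\in\Hs$, the subgradient inequality for $\Loss$ yields
\begin{align*}
\Cost_t(\bm l^{(t)})&-\Cost_t(U\bm v)\\
&\le\lambda U^2\big(2\langle\z_t,\bm v-\w_t\rangle
+\|\w_t\|^2-\|\bm v\|^2\big)\\
&=\lambda U^2\big(\|\w_t-\z_t\|^2-\|\bm v-\z_t\|^2\big).
\end{align*}
A sum of squared distances to given points is smallest at their centroid.
Summing over $t$ therefore proves the following.

\begin{proposition}
\label{prop:reduction}
With $\bm u:=\frac1T\sum_{t=1}^T\z_t\in\Ball$, it holds that
$R_T\le\lambda U^2S_T$, where
\begin{equation}
S_T:=\sum_{t=1}^T\big(\|\w_t-\z_t\|^2-\|\bm u-\z_t\|^2\big).
\end{equation}
\end{proposition}

\subsection{Regret bound}

What remains is to compare the running average \eqref{eq:average} with
the ordinary average $\bm u$. The outcome is the next result, which
contains~\cite[Thm.~1]{romero}.

\begin{theorem}
\label{thm:main}
If \eqref{eq:assumptions} holds and $\mu\lambda\le1$, then the iterates
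\eqref{eq:update} satisfy $R_T\le a_1\sqrt T$ for all $T\ge1$. In
particular, \eqref{eq:target} holds.
\end{theorem}

\noindent{\bf Proof:} Given in the Appendix.\hfill$\blacksquare$
\medskip

Thus, the average online cost exceeds the batch optimum by at most
$a_1/\sqrt T$, and the term $a_2/T$ is unnecessary.

\begin{remark}[The batch estimator]
The function $U\bm u$ need not minimize $\sum_t\Cost_t$. It minimizes a
lower bound on this sum, which suffices. Neither the existence nor the
norm of a batch minimizer enters the proof.
\end{remark}

\begin{remark}[Range of learning rates]
In~\cite{audiffren}, the regularizer is $(\lambda/2)\|\bm l\|^2$, so
$\mu\lambda<1$ keeps the shrinkage factor positive. With the regularizer
$\lambda\|\bm l\|^2$ of~\cite{romero}, the same condition allows the
factor $1-\eta_t$ to be negative for $t\le3$. This is the reason for the
second case in the Appendix.
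\end{remark}

\section{Numerical Example}
\label{sec:example}

The following example is not used in the proof, but it shows that the
first few updates deserve separate attention. Take $M=1$ and
$\bm K\equiv1$, so that $\Hs$ is the real line. Let $\bm\phi_t=1$,
$\bar\lambda=\bar\varphi=1$, $\lambda=1/2$, $\Loss=\Loss_{1\epsilon}$
with $\epsilon=1$, and $y_t=10(-1)^{t+1}$. Then $U=1$, $\eta=\mu$, and
$z_t=(-1)^{t+1}$ as long as $|l^{(t)}|<9$.

First, $l^{(2)}=\mu$. Hence the estimate $\|\bm l^{(t)}\|\le U$ used
in~\cite[App.~C]{romero} fails whenever $\mu\lambda>1/2$.

Second, the hypothesis on $\mu\lambda$ cannot be relaxed by much. For
$\mu\lambda=5/4$, the first four iterates are approximately $0$, $2.5$,
$-3.687$, and $3.078$. Comparing with $l=0$ gives
\[
R_4\ge\sum_{t=1}^4\Big(|l^{(t)}|+\tfrac12|l^{(t)}|^2\Big)>23.9
\]
whereas \eqref{eq:target} would require $R_4\le2a_1+a_2=21.8$. Both
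observations persist if $\bar\lambda$ is slightly increased to make the
first inequality in \eqref{eq:assumptions} strict, as it is
in~\cite{romero}.

\section{Conclusions}
\label{sec:conclusions}

The online PSD map estimator of~\cite{romero} was analyzed as a running
average of points in a ball, competing against their centroid. This
dispenses with the auxiliary estimates of earlier proofs. The regret
bound was obtained with the original leading constant and without the
lower-order term, for all $\mu\lambda\le1$ and every convex $1$-Lipschitz
loss.

\appendix[Proof of Theorem~\ref{thm:main}]

Since $a_1=\lambda U^2(8\eta+4/\eta)$, Proposition~\ref{prop:reduction}
reduces the theorem to
\begin{equation}
\label{eq:goal}
S_T\le(8\eta+4/\eta)\sqrt T,\qquad0<\eta\le2.
\end{equation}
Expanding squares in \eqref{eq:average} gives, for every $\bm v\in\Hs$,
the identity known as Stewart's theorem:
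\begin{align}
\|\w_{t+1}-\bm v\|^2={}&(1-\eta_t)\|\w_t-\bm v\|^2
+\eta_t\|\z_t-\bm v\|^2\nonumber\\
&-\eta_t(1-\eta_t)\|\w_t-\z_t\|^2.\label{eq:stewart}
\end{align}
Set $\bm v=\bm u$, divide by $\eta_t$, and sum over $t$. After discarding
the term $-\|\w_{T+1}-\bm u\|^2/\eta_T$, this reads
\begin{equation}
\label{eq:sum}
S_T\le\sum_{t=1}^T\Big(\eta_t\|\w_t-\z_t\|^2
+(\delta_t-1)\|\w_t-\bm u\|^2\Big)
\end{equation}
where $\delta_t:=(\sqrt t-\sqrt{t-1})/\eta$. Sums of $\eta_t$ will be
bounded using $\eta_t\le2\eta(\sqrt t-\sqrt{t-1})$.

\medskip
\noindent\emph{Case $\eta\le1$.} Every update \eqref{eq:average} is a
convex combination, so $\w_t$, $\z_t$, and $\bm u$ all lie in $\Ball$.
Both distances in \eqref{eq:sum} are then at most $2$, and
$S_T\le4\sum_{t=1}^T(\eta_t+\delta_t)\le(8\eta+4/\eta)\sqrt T$.

\medskip
\noindent\emph{Case $1<\eta\le2$.} Here $\eta_2\le\sqrt2$,
$0.5<\eta_3<1.2$, and $\eta_t\le1$ for $t\ge4$. From
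$\|\w_{t+1}\|\le|1-\eta_t|\,\|\w_t\|+\eta_t$ one obtains $\|\w_2\|\le2$
and
\begin{align*}
\|\w_3\|&\le\max(2-\eta_2,\ 3\eta_2-2)<2.3\\
\|\w_4\|&\le\max(2.3-1.3\eta_3,\ 3.3\eta_3-2.3)<1.8.
\end{align*}
Consequently, $\|\w_t-\bm v\|^2\le q_t$ for all $\bm v\in\Ball$, where
\begin{align*}
(q_1,q_2,q_3,q_4)&:=(1,9,11,8)\\
q_{t+1}&:=(1-\eta_t)q_t+4\eta_t\ge4,\qquad t\ge4.
\end{align*}
Indeed, $(1+\|\w_t\|)^2\le q_t$ for $t\le4$, and for $t\ge4$ the bound
passes from $t$ to $t+1$ by \eqref{eq:stewart}, whose last term is then
nonpositive. Since $\delta_t<1$, \eqref{eq:sum} yields
$S_T\le\sum_{t=1}^T\eta_tq_t$.

For $T=1,2,3$, this sum is at most $\eta$, $7.4\eta$, and $13.8\eta$,
respectively, hence below $8\eta\sqrt T$. The later terms equal
$4\eta_t+q_t-q_{t+1}$, so for $T\ge4$,
\[
S_T\le8\eta\sqrt3+4\sum_{t=4}^T\eta_t+q_4-q_{T+1}\le8\eta\sqrt T+4.
\]
As $\eta\le2\le\sqrt T$, this proves \eqref{eq:goal}.
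\hfill$\blacksquare$

\end{document}
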